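# Stable Sampling under Unknown Orthogonal Transformations: All Groups of Cohomogeneity above 4n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokmanić showed that for almost every $m\times n$ matrix $A$ with $m\ge 2n$, the vector $y=TAx$ determines $x$ up to a scale when $T$ is an unknown member of a countable family of invertible, diagonalizable matrices. He left stability open. We prove a quantitative stability theorem for real measurements when the family is any group of orthogonal matrices, whether finite, countable or continuous. The group enters only through its cohomogeneity $h$, the dimension of the orbit space of its closure. If $h\ge(4+\eta)n$ with $0<\eta\le1$, then with high probability an iid Gaussian $A$ determines all $x$ up to sign with condition number at most $m^{C/\eta^2}$. A suitably chosen $A$ achieves $h^{C/\eta^2}$. The constant $C$ is absolute, and the factor 4 cannot be lowered in a bound that holds for all groups. The proof rests on a result in invariant theory: every compact linear group has nearly $h/2$ algebraically independent invariants of degree polynomial in $h$. We do not give an efficient recovery algorithm.

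## I. Introduction

Suppose that an array of sensors reports to a base station over anonymous channels. The reports arrive in an unknown order, each channel distorts the phase in its own unknown way, and there is a little noise. How much of that noise ends up in the reconstructed field?

This is an instance of the model

$$
y=TAx+e,\qquad T\in\mathcal T, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and a group $\mathcal T\subseteq O(m)$ are known, while $x$, $T$ and the noise $e$ are not. Permutations give unlabeled sampling. Sign changes and planar rotations give phase retrieval. Rotations of bandlimited functions give the alignment problems studied in connection with cryo-EM [8]. Conjugation of symmetric matrices gives the problem of finding a matrix in a known subspace from its eigenvalues.

Uniqueness is well understood. Unnikrishnan, Haghighatshoar and Vetterli [2] proved that $m\ge2n$ suffices for permutations. Dokmanić [1] extended this to countable families of invertible, diagonalizable matrices, and Tsakiris and Peng [3] treated finite families of general linear maps. For a compact group, the right count of measurements is the *cohomogeneity* $h$, which is $m$ minus the largest dimension of an orbit. Bendory, Dym, Edidin and Suresh [5] proved uniqueness up to sign for generic $A$ when $h>2n$.

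Less is known about stability, which [1] singles out, together with algorithms, as the main practical question. For permutations there are sharp noise thresholds for a fixed signal [7]. Peng and Tsakiris [4] prove local stability for finite families, below a noise level that depends on the signal and the family. Closest to our work, Amir, Bendory, Dym and Edidin [6] prove bi-Lipschitz bounds for products of full orthogonal groups. Their constants come from compactness and are not quantified.

Uniqueness alone says little about noise. Rotations with rational entries form a countable group, so [1] applies to them. But they are dense in $SO(m)$, so arbitrarily small noise erases everything except $\|Ax\|$. Even a finite group can be arbitrarily close to a continuous group with a smaller orbit space.

In this paper we show that, for closed groups, such effects cost at most a factor of two in the number of measurements. Let $h$ be the cohomogeneity of the closure of $\mathcal T$, and fix $0<\eta\le1$. If $h\ge(4+\eta)n$, then with high probability a Gaussian $A$ determines all $x$ up to sign with noise amplification polynomial in $m$. For a well-chosen $A$ the amplification is polynomial in $h$, however large $m$ is. The same polynomials work for every group, including groups whose dimension far exceeds $h$. Below $4n-O(\log n)$ there is no bound valid for all groups.

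The proof counts invariant polynomials. A group has $h$ algebraically independent invariants, but their degrees cannot be bounded in terms of $h$ or $m$. For a finite group $G$, one of them must have degree at least $|G|^{1/m}$ [9]. We show that nearly half of them can always be taken of degree polynomial in $h$. Every orbit then lies in a low-degree variety of codimension nearly $h/2$, and a volume estimate finishes the proof.

Several tools come from earlier work. The use of Collins's version of Jordan's theorem [10] to obtain bounds uniform over groups follows Green [11] and Gorodski, Lange, Lytchak and Mendes [12]. Through [10], our result depends on the classification of finite simple groups. Our comparison of weights with roots is in the spirit of Andreev, Vinberg and Elashvili [15], and the volume estimate is due to Basu and Lerario [16].

## II. Main Result

Let $G\subseteq O(m)$ be the closure of $\mathcal T$ and $h$ its cohomogeneity. Write $\operatorname{dist}(x,z)=\min(\|x-z\|,\|x+z\|)$. The *condition number* $\kappa(A)$ of a matrix $A\ne0$ is the least $K\le\infty$ such that

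$$
\|A\|\operatorname{dist}(x,z)\le K\,\|Ax-TAz\|\qquad\text{for all }x,z\in\mathbb R^n,\ T\in\mathcal T .
$$

It is the same for $\mathcal T$ and $G$. If $\|e\|\le\sigma$ in (1), then any pair $(\hat T,\hat x)$ that fits $y$ to within $\sigma$ satisfies $\operatorname{dist}(x,\hat x)\le2\kappa(A)\sigma/\|A\|$.

Let $N_G(D)$ be the dimension of the space of real $G$-invariant polynomials of degree at most $D$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $X\gtrsim Y$ for $X\ge(2h)^{-Ch}Y$.

Besides textbook Lie theory, we use four known results.

- **Reduction** [13], [14]. Let $H$ be a principal (generic) stabilizer and $W\subseteq\mathbb R^m$ its fixed subspace. Let $\bar G$ be the normalizer of $H$ modulo $H$. Then $\bar G$ acts on $W$ with trivial principal stabilizer. The inclusion of $W$ induces an isometry $W/\bar G\to\mathbb R^m/G$ and an isomorphism of the graded algebras of invariants.

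- **Jordan–Collins theorem** [10]. For $r\ge71$, a finite subgroup of $U(r)$ has an abelian subgroup of index at most $(r+1)!$.

- **Small modules.** A nontrivial irreducible complex module of a simple Lie algebra of rank $k\ge300$ is of one of three sorts. Sort 1 is the natural module or its dual, of dimension at least $k$. Sort 2 consists of the at most five nontrivial constituents of tensor products of two modules of sort 1, each of dimension at least $k^2/2$. All others, of sort 3, have dimension at least $k^3/8$. This follows from Weyl's dimension formula; compare [17].

- **Tubes** [16, Theorem 1.1]. Let $Y\subseteq\mathbb R^N$ be defined by polynomials of degree at most $\delta$ and have dimension at most $N-t$, where $1\le t<N$. If $\varepsilon\le\sigma/((4\delta+1)(N-t))$, then a uniform point of a ball of radius $\sigma$ is within $\varepsilon$ of $Y$ with probability at most $4\mathrm e(4N\delta\varepsilon/\sigma)^t$.

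Our main lemma says that invariants of low degree are always plentiful.

**Lemma 1.** *For every compact group $G\subseteq O(m)$ of cohomogeneity $h$ and every integer $D\ge1$,*

$$
N_G(D)\ge(2h)^{-Ch}D^{h/2}.
$$

This is optimal up to the value of $C$. Let $\mathbb Z_N^k$ act by rotations on $k$ orthogonal planes, so that $h=2k$. For $D<N$ the count is $\binom{\lfloor D/2\rfloor+k}{k}$.

The proof uses two elementary dimension bounds.

**Lemma 2.**

1. *Let $P$ be a linear space of functions $p/\Delta$ on $\mathbb R^N$, where $\Delta$ is a fixed polynomial without zeros and $\deg p\le D$. If their differentials span at most $r$ dimensions at every point, then $\dim P\le\binom{D+r}{r}\le(D+1)^r$.*
2. *Let $P$ be a linear space of polynomials of degree at most $D$ on $\mathbb R^m$. If, for a dense set of $v$, their restrictions to $Gv$ span at most $\rho$ dimensions, then $\dim P\le\rho\,N_G(2D)$.*

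*Proof.* 1) A basis of $P$ defines a map that has constant rank $r'\le r$ near a point of maximal rank. An affine $r'$-plane transverse to the fiber at that point meets all nearby fibers. A function in $P$ that vanishes on this plane therefore vanishes on an open set, and so identically. Thus restricting the numerators to the plane is injective.

2) For $f,f'\in P$ put $B_v(f,f')=\int_G f(gv)f'(gv)\,dg$. This is an invariant polynomial in $v$ of degree at most $2D$. The rank of the form $B_v$ is the dimension of the space of restrictions to $Gv$. Its maximum $\rho'$ is attained on an open set, so $\rho'\le\rho$.

Choose $f_1,\dots,f_{\rho'}\in P$ whose Gram determinant under $B_v$ is not identically zero. For a dense set of $v$, their restrictions to $Gv$ form a basis of all the restrictions. Hence $B_v(f,f_i)=0$ for all $v$ and $i$ forces $f=0$. This embeds $P$ in $\rho'$ copies of the space of invariants of degree at most $2D$. ∎

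*Proof of Lemma 1.* We first count the invariants of the simple factors of high rank, and then account for the rest of the group.

**Step 1: Reduction.** We may assume that the principal stabilizer is trivial, so that $m=h+\dim G$.

Then $\operatorname{rank}G\le h$, by the following standard induction on $m$. If $m=0$, the group is trivial. Otherwise choose $v\ne0$ fixed by a subtorus of codimension at most one in a maximal torus. By the slice theorem, the stabilizer $G_v$ acts on the normal space of $Gv$ with trivial principal stabilizer and cohomogeneity $h$. Removing the fixed line $\mathbb Rv$ leaves cohomogeneity $h-1$. So $\operatorname{rank}G\le\operatorname{rank}G_v+1\le h$.

A compact Lie group of rank $r$ has dimension at most $4r^2$. Therefore

$$
m\le5h^2. \tag{2}
$$

Let $S$ be the connected subgroup whose Lie algebra $\mathfrak s$ is the sum of the simple ideals $\mathfrak s_i$ of rank $k_i\ge300$. Put $g_i=\dim\mathfrak s_i\le3k_i^2$ and $k=\sum k_i\le h$. The other ideals have total dimension at most $Ch$. So the cohomogeneity of $S$ is

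$$
a=m-\dim S\le Ch .
$$

In Steps 2 and 3 we prove

$$
N_S(D)\gtrsim D^a. \tag{3}
$$

If $S$ is trivial, this follows from $\binom{D+m}{m}\ge(D/m)^m$. In those two steps we assume that $S$ is nontrivial.

**Step 2: Few weights are long.** Each $\mathfrak s_i$ is classical. Normalize its inner product so that the roots $\epsilon_p-\epsilon_q$ have length 1. At most $2k_i$ of its roots have another length, which is $1/\sqrt2$ or $\sqrt2$.

Let $\lambda$ run over the $m$ weights of $S$ on $\mathbb C^m$, with multiplicity, and let $\lambda_i$ be the component of $\lambda$ belonging to $\mathfrak s_i$. Call $\lambda$ *long* if $|\lambda|>1$. We claim that at most $Ch$ weights are long.

Let $Q\subseteq S$ be a circle, and let $V^Q\subseteq\mathbb R^m$ and $\mathfrak s^Q\subseteq\mathfrak s$ be its fixed spaces. Generators of the $S$-invariants define a map of rank at most $a$ whose fibers are the orbits. Take $v\in V^Q$ at which the restriction of this map to $V^Q$ has maximal rank. Near $v$, the set $Sv\cap V^Q$ is a manifold of dimension at least $\dim V^Q-a$. Its tangent vectors are $Q$-fixed vectors $Xv$ with $X\in\mathfrak s$, and by averaging over $Q$ we may take $X\in\mathfrak s^Q$. Hence $\dim V^Q-a\le\dim\mathfrak s^Q$, that is,

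$$
m-\dim V^Q\ge\dim\mathfrak s-\dim\mathfrak s^Q .
$$

Apply this to the circle generated by the coroot $\alpha^\vee$ of a longest root $\alpha$ of $\mathfrak s_i$. The numbers $\lambda(\alpha^\vee)$ are integers, and $\beta(\alpha^\vee)\in\{0,\pm1\}$ for all roots $\beta\ne\pm\alpha$. Summing over the roots $\beta$ of $\mathfrak s_i$, we get

$$
\sum_\lambda\lambda(\alpha^\vee)^2\ge\sum_\beta\beta(\alpha^\vee)^2-6 .
$$

By Weyl invariance, the left side equals $|\alpha^\vee|^2k_i^{-1}\sum_\lambda|\lambda_i|^2$, and likewise for the roots. Since $|\alpha^\vee|^2\ge2$ and $\sum_\beta|\beta|^2\ge g_i-2k_i$,

$$
\sum_\lambda|\lambda_i|^2\ge g_i-5k_i. \tag{4}
$$

For each isotypic component $U$ of $\mathbb C^m$ under $S$, define

$$
\ell_i(U)=\min\Big(g_i,\sum_{\lambda\text{ in }U}|\lambda_i|^2\Big),\qquad s(U)=\dim U-\sum_i\ell_i(U).
$$

By (4), $\sum_U\ell_i(U)\ge g_i-5k_i$ for every $i$. Consequently

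$$
\sum_Us(U)\le a+5k. \tag{5}
$$

Each $U$ is a multiple of a tensor product of irreducible modules of the ideals that act nontrivially on it. Call the sum of their sorts the *order* of $U$. There are three cases.

- *The order is at most 2, and only sort 1 occurs.* Weights of sort 1 have squared length at most $1/2$. So $U$ has no long weights, and $s(U)\ge0$.

- *A single ideal $\mathfrak s_i$ acts, with sort 2.* If $\dim U>2g_i$, then $s(U)\ge\frac12\dim U$. Otherwise $U$ has at most 12 irreducible summands. In each, the only possible long weights are $\pm2\epsilon_p$. They number at most $2k_i$ and have squared length at most 2. So $U$ has at most $24k_i$ long weights, and $s(U)\ge-24k_i$. There are at most five such $U$ for each $i$.

- *The order is at least 3.* Number the $f$ acting ideals so that $k_1\ge\dots\ge k_f$. We claim that
$$
\dim U\ge\tfrac18k_j^2\,300^{\max(1,f-2)}
$$
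for every $j$, except possibly for $j=1$ when $\mathfrak s_1$ has sort 1. If $f=1$, this is the bound for sort 3. If $f\ge2$ and $\mathfrak s_1$ has sort at least 2, then $\dim U\ge\frac12k_1^2\,300^{f-1}$. If $\mathfrak s_1$ has sort 1, then $\dim U\ge\frac12k_1k_2^2$ for $f=2$, and $\dim U\ge k_1k_j\,300^{f-2}$ for $f\ge3$ and $j\ge2$. This proves the claim. Since $\ell_j(U)\le3k_j^2$, the nonexceptional terms $\ell_j(U)$ sum to at most $\frac{72}{300}\dim U$. The exceptional term is at most $\frac12\dim U$. Hence $s(U)\ge\frac14\dim U$.

By (5), the components with $s(U)\ge\frac14\dim U$ have total dimension at most $4(a+125k)$. The other components contain at most $120k$ long weights. So at most $Ch$ weights are long.

**Step 3: Invariants of $S$.** Let $M(q)$ be the Hilbert series of the $S$-invariants. The formulas of Molien and Weyl give, for $0<q<1$,

$$
M(q)=\frac1{|\mathcal W|}\int\frac{\prod_\alpha|1-\mathrm e^{\mathrm i\alpha(X)}|}{\prod_\lambda|1-q\,\mathrm e^{\mathrm i\lambda(X)}|}\,dX .
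$$

Here $\alpha$ runs over all roots, and the Weyl group $\mathcal W$ has order at most $(2k)^k$. The integral is the average over the Cartan subalgebra modulo $2\pi$ times the coroot lattice. We may put absolute values in the denominator because $\det(I-qg)>0$ for real orthogonal $g$.

The integrand is nonnegative, so we may restrict the integral to $|X|\le\delta$, where $\delta\le1/m$. This ball embeds in the torus. The simple coroots have length at most $2\sqrt2$, so the ball has measure at least $(c\delta/\sqrt k)^k$.

Put $\tau=m^{-4}$ and $q=1-\tau\delta$. Write $X=\delta\Xi$ with $\Xi$ uniform in the unit ball. We use the inequalities

$$
|1-\mathrm e^{\mathrm i\theta}|\ge|\theta|(1-\theta^2/24),\qquad|1-q\,\mathrm e^{\mathrm i\theta}|\le1-q+|\theta| .
$$

There are $a+k$ more weights than roots, so

$$
M(q)\gtrsim\delta^{-a}\;\mathbb E\,\frac{\prod_\alpha|\alpha(\Xi)|}{\prod_\lambda(\tau+|\lambda(\Xi)|)}. \tag{6}
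$$

Let $\xi$ be one coordinate of $\Xi$, and put $L=\mathbb E\log|\xi|\le0$. The density of $\xi$ is at most $m$, and hence

$$
\mathbb E\log(1+\tau/|\xi|)\le\sqrt\tau\,\mathbb E|\xi|^{-1/2}\le4/m .
$$

By rotation invariance,

$$
\mathbb E\log|\alpha(\Xi)|=L+\log|\alpha|,\qquad
\mathbb E\log(\tau+|\lambda(\Xi)|)\le L+\frac4m+\log\max(1,|\lambda|).
$$

The representation theory of $\mathfrak{sl}_2$ gives $|\lambda(\alpha^\vee)|\le m$. So $|\lambda|^2\le\sum_\alpha\lambda(\alpha^\vee)^2\le m^3$. By Step 2, the expected logarithm of the ratio in (6) is at least

$$
-(a+k)L-k\log2-4-Ch\log m\ \ge\ -Ch\log(2h).
$$

Jensen's inequality, (2) and $a\le Ch$ now give

$$
M(q)\ge\gamma(1-q)^{-a}\quad\text{for }0<1-q\le m^{-5},\qquad\text{where }\gamma=(2h)^{-Ch}.
$$

In the other direction, the first part of Lemma 2 gives $N_S(j)\le\binom{j+a}{a}$. So $M(q)=(1-q)\sum_jN_S(j)q^j\le(1-q)^{-a}$ for all $0<q<1$. Therefore, when $1-q\le m^{-5}$,

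$$
N_S(D)\ge M(q)-q^{D/2}M(\sqrt q)\ge(1-q)^{-a}\big(\gamma-2^a\mathrm e^{-(1-q)D/2}\big).
$$

For $D\ge(2h)^C$ we may choose $1-q=(2/D)\log(2^{a+1}/\gamma)$, which proves (3). For smaller $D$, (3) follows from $N_S(D)\ge1$.

**Step 4: A connected substitute for $G$.** We construct a subgroup $G_0\subseteq G$ of index at most $(2h)^{Ch}$, and a connected compact group $\hat G\supseteq G_0$ of cohomogeneity $\hat h\ge h/2$.

Let $G'\supseteq S$ be the semisimple part of the identity component of $G$. Let $Z$ be its centralizer in $G$. The identity component $Z^0$ of $Z$ is a torus. The quotient $G/G'Z$ acts faithfully on the Dynkin diagram of $G'$, so it has order at most $h!$.

The number of summands in an invariant orthogonal decomposition never exceeds the cohomogeneity, because their squared norms are independent invariants. The group $G'$ has cohomogeneity at most $2h$, so it has $r\le4h$ irreducible summands in $\mathbb C^m$. The action on the multiplicity spaces embeds $Z$ in $U(r)$.

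The group $Z$ permutes the weight spaces of $Z^0$ in $\mathbb C^r$. Let $Z_1$ be the subgroup that preserves each of them. Its index is at most $r!$. Let $E\supseteq Z^0$ be the group of unitary matrices that are scalar on each weight space. It commutes with $Z_1$.

The elements of $Z_1E$ with determinant one on each weight space form a finite group $\Gamma$, and $Z_1\subseteq\Gamma E$. By the Jordan–Collins theorem, $\Gamma$ has an abelian subgroup $\Gamma_0$ of index at most $(r+72)!$. Thus $B=Z_1\cap\Gamma_0E$ is abelian, and $G'B$ has index at most $(2h)^{Ch}$ in $G$.

Decompose $\mathbb R^m$ orthogonally into irreducible $G'B$-modules. There are at most $h$ of them. By Schur's lemma, the real span of $B$ on each is isomorphic to $\mathbb R$ or $\mathbb C$.

On modules of the first kind $B$ acts by signs. So a subgroup $B_0$ of index at most $2^h$ acts trivially on all of them. On each of the $b$ modules of the second kind, the unit circle of $\mathbb C$ acts orthogonally and commutes with $G'$. Let $\Theta$ be the product of these $b$ circles, and set

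$$
G_0=G'B_0,\qquad\hat G=G'\Theta .
$$

Adjoining $\Theta$ to $G_0$ raises the dimension of an orbit by at most $b$, so $\hat h\ge h-b$. The $b$ modules remain invariant, so $\hat h\ge b$. Adding the two inequalities gives $\hat h\ge h/2$.

**Step 5: From $S$ to $G$.** The Lie algebra of $\hat G$ has a basis $X_1,\dots,X_p$, with $p\le m^2$, made of conjugates of coroots and generators of the circles. Their eigenvalues lie in $\mathrm i\mathbb Z$ and have modulus at most $m$. Hence

$$
\varphi(u)=\prod_{j=1}^p\exp\big(2\arctan(u_j)X_j\big)
$$

is a matrix of polynomials of degree at most $2m^3$, divided by $\prod_j(1+u_j^2)^m$. The image of $\varphi$ contains a neighborhood of the identity in the connected group $\hat G$. By analyticity, the restriction of a polynomial $f$ to $\hat Gv$ is determined by the function $u\mapsto f(\varphi(u)v)$.

Let $v$ have trivial stabilizer in $S$, as holds on a dense set. Since $S$ is normal in $\hat G$, it acts freely on $\hat Gv$. The differentials of $S$-invariant functions on this orbit therefore span at most

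$$
\dim\hat Gv-\dim S\le a-\hat h
$$

dimensions. By the first part of Lemma 2, the $S$-invariants of degree at most $D$ restrict to a space of dimension at most $(2m^3D+1)^{a-\hat h}$ on $\hat Gv$. The second part and (3) give

$$
N_{\hat G}(2D)\ge\frac{N_S(D)}{(2m^3D+1)^{a-\hat h}}\gtrsim D^{\hat h}\ge D^{h/2}.
$$

Finally, a $G$-orbit is a union of at most $[G:G_0]$ orbits of $G_0$, and $\hat G$-invariants are constant on each. Using the second part of Lemma 2 again,

$$
N_G(4D)\ge N_{\hat G}(2D)/[G:G_0]\gtrsim D^{h/2}.
$$

Since $N_G$ is nondecreasing and at least 1, the lemma follows. ∎

To recover all signals, we must control exceptional orbits as well as generic ones. The count in Lemma 1 is enough for this.

**Lemma 3.** *Let $0<\eta\le1$ and $t=\lceil(1-\eta/10)h/2\rceil$. There is a degree $2\le d\le(2h)^{C/\eta}$ with the following property. If the map $F$ lists a basis of the $G$-invariants of degree at most $d$, then every level set of $F$ has dimension at most $m-t$. In particular, $t$ of these invariants are algebraically independent.*

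*Proof.* Put $d=2D$. Suppose that $F$ is constant on a smooth submanifold $\mathcal M$ of codimension $s$, and fix $v\in\mathcal M$. We claim that no nonzero invariant $f$ of degree at most $D$ vanishes on the affine normal space of $\mathcal M$ at $v$.

Let $j$ be the least order with $\nabla^jf(v)\ne0$. If $j=0$, the claim is clear. Otherwise the squared Frobenius norm $\|\nabla^{j-1}f\|^2$ is an invariant of degree at most $2D$ that vanishes at $v$. It therefore vanishes on all of $\mathcal M$.

Differentiating $\nabla^{j-1}f=0$ along $\mathcal M$ shows that the symmetric form $\nabla^jf(v)$ is zero whenever one of its arguments is tangent to $\mathcal M$. So it is nonzero on the normal space, which proves the claim.

It follows that $N_G(D)\le(D+1)^s\le(2D)^s$. If $s\le h$, then Lemma 1 gives

$$
s\ge\frac h2-\frac{Ch\log(2h)}{\log D}.
$$

Choosing $D=\lceil(2h)^{20C/\eta}\rceil$ yields $s\ge t$, which also holds if $s>h$. A real algebraic set contains a submanifold of its own dimension, so this bounds the dimension of every level set. In particular, the Jacobian of $F$ has rank at least $t$ at a point of maximal rank. ∎

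We can now prove stability.

**Theorem 4.** *Let $\mathcal T$ be any subgroup of $O(m)$, and let $h$ be the cohomogeneity of its closure. Suppose that $h\ge(4+\eta)n$, where $0<\eta\le1$. Then*

1. *If $A\in\mathbb R^{m\times n}$ has iid standard Gaussian entries, then $\kappa(A)\le m^{C/\eta^2}$ with probability at least $1-m^{-h}$.*
2. *There exists $A\in\mathbb R^{m\times n}$ with $\kappa(A)\le h^{C/\eta^2}$.*

*Proof.* Part 2 follows by applying part 1 to the action of $\bar G$ on $W$ and viewing $A$ as a map into $W\subseteq\mathbb R^m$. The reduction preserves distances between orbits, and $\dim W\le5h^2$ by (2).

For part 1 we may adjoin $-I$ to $G$, since this changes neither $h$ nor $\kappa$. Take $F$, $d$ and $t$ from Lemma 3. Since $2n\le(1-\eta/5)h/2$,

$$
t-2n\ge\eta h/20. \tag{7}
$$

We prove the stronger statement that, with $K=m^{C/\eta^2}$ and the stated probability,

$$
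\|A\|\operatorname{dist}(x,z)\le K\|Ax-u\|\qquad\text{whenever }F(u)=F(Az). \tag{8}
$$

Taking $u=TAz$ then gives part 1. Note that $F$ is even. Also, the relation $F(u)=F(u')$ is preserved by scaling and implies $\|u\|=\|u'\|$.

**Step 1: A variety of chords.** The expression

$$
\Psi(v,w,\theta)=\frac{F(v+\theta w)-F(v-\theta w)}{\theta}
$$

is a polynomial map of degree at most $2d$ on $\mathbb R^{2m+1}$. Let $Y$ be its zero set. We claim that $\dim Y\le2m+1-t$.

For fixed $\theta\ne0$, the slice of $Y$ is linearly isomorphic to $\{(u,u'):F(u)=F(u')\}$. By Lemma 3 it has dimension at most $2m-t$.

For $\theta=0$ the equation is $F'(v)w=0$. Suppose that the set where $F'$ has rank $r$ has dimension $j$. Restricting $F$ to a smooth $j$-dimensional piece of this set, we find a level set of dimension at least $j-r$. So $j-r\le m-t$. The corresponding pairs $(v,w)$ thus form a set of dimension $j+m-r\le2m-t$. This proves the claim.

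**Step 2: A failure of (8) gives a point near $Y$.** Fix $\Lambda\ge1$, and suppose that all singular values of $A$ lie in $[1/\Lambda,\Lambda]$. Put $\varepsilon=\Lambda/K$ and assume that $\varepsilon\le1/(9\Lambda^3)$.

Suppose that $x,z,u$ violate (8). After changing the sign of $z$ and rescaling if necessary,

$$
\|x+z\|=1,\qquad\theta:=\|x-z\|\in(0,1],\qquad\|Ax-u\|\le\varepsilon\theta .
$$

As is usual in phase retrieval, we pass to sums and differences:

$$
p=x+z,\qquad p'=\frac{x-z}{\theta},\qquad v=u+Az,\qquad w=\frac{u-Az}{\theta}.
$$

Then $(v,w,\theta)\in Y$, with $\|v-Ap\|\le\varepsilon$ and $\|w-Ap'\|\le\varepsilon$. Moreover $v\perp w$, because $\|u\|=\|Az\|$. Hence

$$
1/\Lambda-\varepsilon\le\|v\|\le\|v\pm w\|\le\Lambda\|p\pm p'\|+2\varepsilon,
$$

which gives $\|p\pm p'\|\ge1/(2\Lambda^2)$.

The set of pairs of unit vectors with this separation contains an $\varepsilon$-net of size at most $C^n\varepsilon^{-(2n-2)}$. Fix such a net independently of $A$, and replace $(p,p')$ by a nearby pair from it. Then $[Ap,Ap']$ is within $3\Lambda\varepsilon$ of $[v,w]$ in Frobenius norm.

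Factor $[p,p']=QR$, where $Q$ has two orthonormal columns. The separation gives $\|R^{-1}\|\le3\Lambda^2$. So $(AQ,\theta)$ is within $\varepsilon'=9\Lambda^3\varepsilon\le1$ of

$$
Y_R=\{(J,\theta):(JR,\theta)\in Y\}.
$$

This set satisfies the same degree and dimension bounds as $Y$.

**Step 3: The probability of failure.** With 5 in place of the inner factor 4, the tube bound holds for all $\varepsilon$, because outside the stated range it exceeds 1. A standard Gaussian vector in $\mathbb R^N$ is a uniform point of a centered ball whose radius satisfies $\sigma^2\sim\chi^2_{N+2}$. Also $\mathbb E\sigma^{-t}\le1$ for $1\le t<N$. Taking $N=2m+1$, we see that a standard Gaussian vector is within $2\varepsilon'$ of $Y_R$ with probability at most $4\mathrm e(20Nd\varepsilon')^t$.

For a fixed pair from the net, $AQ$ is standard Gaussian. Let $\theta'$ be an independent standard Gaussian number. It lies within $\varepsilon'$ of any given $\theta\in[0,1]$ with probability at least $\varepsilon'/10$. Applying the previous bound to $(AQ,\theta')$ gives

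$$
\mathbb P\big(\exists\,\theta\in[0,1]:(AQ,\theta)\text{ is within }\varepsilon'\text{ of }Y_R\big)\le\frac{40\mathrm e}{\varepsilon'}(20Nd\varepsilon')^t .
$$

Now sum over the net and use (7). The probability that (8) fails while the singular values lie in $[1/\Lambda,\Lambda]$ is at most

$$
(md\Lambda)^{Ch}\varepsilon^{t-2n+1}\le(md\Lambda)^{Ch}\varepsilon^{\eta h/20}. \tag{9}
$$

Since $m>4n$, a standard net argument shows that for $\Lambda=m^C$ the singular values lie in this interval with probability at least $1-\frac12m^{-m}$. As $d\le m^{C/\eta}$, the choice $\varepsilon=m^{-C/\eta^2}$ with $C$ large makes (9) at most $\frac12m^{-h}$. This proves (8). ∎

In particular, as soon as $h\ge4n+1$, the best condition number is bounded by a function of $h$ alone. We next show that the factor 4 and the polynomial growth are both unavoidable.

Let $\mu(n)$ be the least number of real quadratic forms on $\mathbb R^n$ whose values determine every vector up to sign. Wang and Xu [18] show that $\mu(n)\ge2n-O(\log n)$, and that $\mu(n)=2n-1$ when $n=2^s+1$ with $s\ge1$.

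**Proposition 5 (Partial converse).** *Let $n\ge2$.*

1. *For any group, $\kappa(A)<\infty$ requires $h\ge n$.*
2. *Let $k<\mu(n)$, and let $\mathbb Z_N^k$ act by rotations on $k$ orthogonal planes, so that $h=m=2k$. Then $\inf_A\kappa(A)\to\infty$ as $N\to\infty$. For $n=2^s+1$ with $s\ge1$, this includes $h=4n-4$.*
3. *For the group of all permutation matrices, every $A\neq0$ has $\kappa(A)\ge c\sqrt{n/\log(2m)}$.*

*Proof.* 1) Generators of the invariants define a map of rank at most $h$ whose fibers are the orbits. If $n>h$, its composition with $A$ has a fiber of positive dimension.

2) Suppose otherwise. Along a sequence $N\to\infty$ there are then matrices of norm one with $\kappa\le K$, and we may assume that they converge to some $A$. Every element of $SO(2)^k$ is a limit of elements of these groups, so $\kappa(A)\le K$ for $SO(2)^k$. Let $A_j$ be the $j$th pair of rows of $A$. The $k$ forms $\|A_jx\|^2$ then determine $x$ up to sign, contradicting $k<\mu(n)$.

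3) Normalize so that $\|A\|=1$. Choose at least $\mathrm e^{cn}$ unit vectors with pairwise $\operatorname{dist}\ge1/2$. Their sorted images under $A$ are $1/(2\kappa(A))$-separated. They lie in the intersection of the unit ball with the cone of increasing vectors, which has Gaussian width at most $\sqrt{1+\log m}$ [19]. Sudakov's inequality gives the claim. ∎

We return to two examples from the introduction. The first combines permutations with unknown filters, a situation suggested in [1]. In the second, $h$ is only of order $\sqrt m$.

**Corollary 6.** *Let $0<\eta\le1$.*

1. *Split $Ax$ into $k$ channels of length $\ell$. Pass each through its own unknown real circular all-pass filter, and permute the channels. If $m=k\ell\ge(8+2\eta)n$, then a standard Gaussian $A$ has $\kappa(A)\le m^{C/\eta^2}$ with probability at least $1-m^{-m/2}$.*
2. *Let $A_1,\dots,A_n$ be independent standard Gaussian elements of the space of real symmetric $k\times k$ matrices with the Frobenius norm, where $k\ge(4+\eta)n$. Let $\operatorname{eig}(x)$ list the sorted eigenvalues of $\sum x_iA_i$. With probability at least $1-k^{-k}$, for all $x,z$,*
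$$
\|A\|\operatorname{dist}(x,z)\le k^{C/\eta^2}\|\operatorname{eig}(x)-\operatorname{eig}(z)\|,
$$
*where $A$ is the map $x\mapsto\sum x_iA_i$.*

*Proof.* In 1), the all-pass filters are the orthogonal circulant matrices. Their orbits are indexed by Fourier magnitudes, so $h=k(\lfloor\ell/2\rfloor+1)\ge m/2$. In 2), the group $O(k)$ acts by conjugation, with $h=k$ and $m=k(k+1)/2$. Aligning the eigenbases of two matrices makes their distance equal to the distance between their sorted spectra. Both claims now follow from Theorem 4. ∎

## III. Extension to moment measurements

In multi-reference alignment one observes many noisy copies of $Ax$, each transformed by an independent, uniformly distributed element of $G$. At high noise, the sample complexity is governed by the lowest order of moments that identifies the signal [8].

Without a subspace model, this order cannot be bounded in terms of $m$. Under $\mathbb Z_N$, for example, two vectors of equal length in the plane share all moments of order below $N$. With a generic subspace model, polynomial order is enough for every group.

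**Corollary 7.** *Let $G\subseteq O(m)$ be compact, with $h\ge(4+\eta)n$ and $0<\eta\le1$. For almost all $A\in\mathbb R^{m\times n}$, every $x$ is determined up to sign by the moments*

$$
\int_G(gAx)^{\otimes j}\,dg,\qquad j\le h^{C/\eta}.
$$

*Proof.* In (9), let $\varepsilon\to0$ with $\Lambda$ fixed, and then let $\Lambda\to\infty$. This shows that for almost all $A$, (8) holds with some finite $K$.

An invariant $f$ of degree at most $d$ satisfies $f(Ax)=\int_Gf(gAx)\,dg$. So its value is determined by the moments of order at most $d$. If $x$ and $z$ share these moments, then $F(Ax)=F(Az)$. Taking $u=Ax$ in (8) gives $x=\pm z$. ∎

## IV. Conclusion and future work

For real measurements and any group of orthogonal transformations, we showed that cohomogeneity $h\ge(4+\eta)n$ guarantees recovery up to sign with polynomial noise amplification, for each fixed $0<\eta\le1$. Uniqueness needs only $h>2n$ [5]. The extra factor of two comes from groups that approximate larger ones, as cyclic groups approximate the circle. It is necessary for a bound that holds for all groups, although particular groups may need less.

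We did not optimize $C$, and we do not know whether the exponent $C/\eta^2$ can be improved to $C/\eta$. We also leave open whether $h$ can be replaced by $n$ in the bound of the second part of Theorem 4. Our arguments use orthogonality throughout, so they do not cover unbounded families such as arbitrary unknown gains. Finally, Theorem 4 says that every estimate consistent with the data is accurate. Finding such an estimate efficiently remains a separate problem.
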